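# SHIFTED QUASINORMALITY AND DUAL CONVERGENCE IN NONLINEAR SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed quasinormality keeps the multipliers of the safeguarded augmented Lagrangian method bounded along primal subsequences that converge to a feasible point. We determine when these multipliers converge, by means of a quasinormality condition shifted by a multiplier. Assume continuously differentiable data and relaxed quasinormality at the limit. Then the shifted condition at one relative interior multiplier is necessary and sufficient for the computed multipliers to approach, in every run, the projections of the safeguarded estimates onto the multiplier set. In that case they converge whenever the estimates do. This property holds for every objective exactly when a local error bound holds for each system obtained by replacing some of the cones by their boundaries or vertices. For subanalytic data, the shifted condition holds for almost every linear perturbation of the objective. For these perturbations, with the projection safeguard and geometrically decreasing tolerances, the whole dual sequence converges whenever the primal sequence converges to a feasible point satisfying relaxed quasinormality. No convexity, second-order condition, or uniqueness of multipliers is assumed.

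**Key words.** Nonlinear second-order cone programming, quasinormality, augmented Lagrangian, dual convergence, error bound

**MSC codes.** 90C30, 90C46, 65K05

## 1. Introduction.

An augmented Lagrangian method generates a primal and a dual sequence, and constraint qualifications are the usual means of controlling the latter. Quasinormality [6, 17] is well suited to this task because it is stated in terms of sequences of infeasible points. In nonlinear programming, a relaxed version of it bounds the dual subsequences of the safeguarded method [3]. When the constraint gradients are locally Lipschitz, this version is equivalent to the local error bound, which is the weakest constraint qualification with that effect [2]. Boundedness results for composite objectives and for growing safeguards appear in [20] and [7].

For nonlinear second-order cone programming (NSOCP), the closest work is that of dos Santos and da Silveira [23]. They define relaxed quasinormality (RQN) through the projection onto the Lorentz cone. They prove that it yields a local error bound [23, Theorem 6.16], and that the dual subsequence associated with a feasible accumulation point satisfying RQN is bounded and accumulates only at Lagrange multipliers [23, Theorem 6.11].

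When multipliers are not unique, boundedness does not say whether the dual sequence converges, or which multiplier it selects. The convergence results known to us need structure of another kind. They concern convex problems [22], or runs started near a solution that satisfies a second-order or noncriticality condition [15, 16, 18], or descent schemes with a uniformly surjective constraint derivative [9].

We strengthen the conclusion of [23, Theorem 6.11] from boundedness to convergence, and we find the exact condition under which this can be done. Let $\Lambda$ be the multiplier set at a feasible limit $\bar x$ satisfying RQN. Let $\mu^k$ be the computed multipliers and $\widetilde\mu^k$ the safeguarded estimates. The property we study is

$$
\mu^k-\Pi_\Lambda(\widetilde\mu^k)\to0. \tag{1.1}
$$

Our results are the following.

1. For continuously differentiable data and arbitrary vanishing tolerances, (1.1) holds along every subsequence converging to $\bar x$, in every run, if and only if *shifted quasinormality* holds at one relative interior point of $\Lambda$. If it fails, the dual sequence can oscillate even with constant estimates (Theorem 6.3).
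2. Property (1.1) holds for every objective if and only if a local error bound holds for each system in which some cones are replaced by their boundaries or vertices (Theorem 6.5).
3. For subanalytic data and almost every linear perturbation of the objective, RQN alone gives (1.1). With the projection safeguard and geometrically decreasing tolerances, convergence of the primal sequence then implies convergence of the whole dual sequence (Corollary 6.7).

The words "almost every" cannot be removed, even for one cone block under Robinson's condition (Example 6.8). Subanalyticity cannot be replaced by $C^\infty$ smoothness in the generic validity of (1.1) (Example 5.2).

Several ingredients come from earlier work. The normalization argument for boundedness and the auxiliary problem used for error bounds follow [23]. Error bounds for subsystems in which inequalities become equations were used in [1] to obtain second-order stationarity in nonlinear programming. The dimension count in Section 5 is in the spirit of [8, 14].

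Section 2 collects preliminary material. Section 3 introduces shifted quasinormality, and Section 4 describes it through error bounds. Section 5 treats subanalytic constraints, and Section 6 contains the convergence theorems.

***Notation.*** We write $\operatorname{int}C$, $\operatorname{ri}C$, and $\operatorname{bd}C$ for the interior, relative interior, and boundary of a set $C$. If $C$ is nonempty, closed, and convex, $\Pi_C$ is the Euclidean projection onto $C$.

## 2. Preliminaries and the NSOCP problem.

We consider the problem

$$
\text{(NSOCP)}\qquad \min\ f(x)\quad\text{s.t.}\quad G_j(x)\in\mathbb L_j,\quad j=1,\dots,p,
$$

where $f:\mathbb R^n\to\mathbb R$ and $G_j:\mathbb R^n\to\mathbb R^{m_j}$ are continuously differentiable and $\mathbb L_j:=\{(y_0,\widehat y)\in\mathbb R^{m_j}:y_0\ge\|\widehat y\|\}$. For $m_j=1$, this cone is $\mathbb R_+$. Put $G:=(G_1,\dots,G_p)$, $\mathbb L:=\prod_j\mathbb L_j\subset\mathbb R^m$, $\Omega:=G^{-1}(\mathbb L)$, and $\operatorname{bd}^+\mathbb L_j:=\operatorname{bd}\mathbb L_j\setminus\{0\}$.

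For $y\in\mathbb R^{m_j}$ with $m_j\ge2$, let

$$
\lambda_\pm(y):=y_0\pm\|\widehat y\|,\qquad u_\pm(y):=\tfrac12\big(1,\pm\widehat y/\|\widehat y\|\big),
$$

with any unit vector in place of $\widehat y/\|\widehat y\|$ when $\widehat y=0$. Then $y=\lambda_-u_-+\lambda_+u_+$, and $\Pi_{\mathbb L_j}(y)$ is obtained by replacing $\lambda_\pm$ with $\max\{\lambda_\pm,0\}$. For scalar blocks we set $\lambda_\pm(y):=y$.

The map $\Pi_{\mathbb L}$ is nonexpansive and positively homogeneous. Since $\mathbb L$ is self-dual, for $t>0$ and $z:=G(x)+(\mu-\widetilde\mu)/t$ we have

$$
\mu=\Pi_{\mathbb L}(\widetilde\mu-tG(x))\quad\Longleftrightarrow\quad \mu,z\in\mathbb L\ \text{ and }\ \langle\mu,z\rangle=0. \tag{2.1}
$$

For $\bar x\in\Omega$, we write $A:=DG(\bar x)$ and

$$
N(\bar x):=\{\mu\in\mathbb L:\langle\mu,G(\bar x)\rangle=0\},\qquad
\Lambda(\bar x):=\{\mu\in N(\bar x):A^T\mu=\nabla f(\bar x)\}.
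$$

The point $\bar x$ is a Karush–Kuhn–Tucker (KKT) point if $\Lambda(\bar x)\ne\varnothing$.

Let $q_j(x):=\Pi_{\mathbb L_j}(-G_j(x))$ and $b_j(x):=\operatorname{dist}(q_j(x),\operatorname{bd}\mathbb L_j)$. Following [23, Definition 6.6], $\bar x\in\Omega$ satisfies RQN if there are no $\mu\in\mathbb L\setminus\{0\}$ with $A^T\mu=0$ and $x^k\to\bar x$ such that, for large $k$:

- (i) $b_j(x^k)>0$ whenever $\mu_j\in\operatorname{int}\mathbb L_j$;
- (ii) $\|q_j(x^k)\|>0$ and $q_j(x^k)/\|q_j(x^k)\|\to\mu_j/\|\mu_j\|$ whenever $\mu_j\in\operatorname{bd}^+\mathbb L_j$;
- (iii) $\|q_j(x^k)\|$ for $\mu_j=0$, and $b_j(x^k)$ for $\mu_j\in\operatorname{bd}^+\mathbb L_j$, are $o(w_k)$, where $w_k$ is the smallest of the positive quantities in (i) and (ii).

We use two facts from [23]. First, Robinson's condition implies quasinormality, which implies RQN [23, Proposition 4.3 and Theorem 6.8]. Second, if $x^k\to\bar x$, $t_k>0$, and $t_k\Pi_{\mathbb L}(-G(x^k))\to\mu\neq0$, then (i)–(iii) hold [23, Lemma 6.10].

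## 3. Shifted quasinormality for NSOCP.

**Definition 3.1.** *Let $\bar x\in\Omega$ and $\nu\in N(\bar x)$. We say that* shifted quasinormality *(SQN) holds at $(\bar x,\nu)$ if there are no $\eta\ne0$, $x^k\to\bar x$, and $t_k\to\infty$ such that*

$$
A^T\eta=0\qquad\text{and}\qquad \Pi_{\mathbb L}(\nu-t_kG(x^k))\to\nu+\eta. \tag{3.1}
$$

*Remark* 3.2. By the second fact above, RQN implies SQN at $(\bar x,0)$. For a scalar block with $\eta_j\neq0$, (3.1) forces $\eta_jG_j(x^k)<0$ for large $k$, and $\eta_j$ may be negative when $\nu_j>0$. The shift thus treats the constraints that carry a positive multiplier as equations.

The vectors $t_kG(x^k)$ in (3.1) may be unbounded. The next lemma shows that the projections still have a simple limit.

**Lemma 3.3.** *Let $\{y^k\}\subset\mathbb R^m$ be such that $\{\Pi_{\mathbb L}(-y^k)\}$ is bounded. Then there are a face $F$ of $\mathbb L$ and a vector $a\in\mathbb R^m$ such that, along a subsequence,*

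$$
\Pi_{\mathbb L}(\mu-y^k)\to\Pi_F(\mu-a)\qquad\text{for every }\mu\in\mathbb R^m.
$$

*Proof.* It suffices to treat one block. The hypothesis says that $\lambda_-(y^k)$ is bounded below. Along a subsequence, one of three cases occurs.

If $y^k$ converges, take $F=\mathbb L$ and let $a$ be the limit. If $\lambda_-(y^k)\to\infty$, then $y^k-\mu\in\mathbb L$ for large $k$, and we take $F=\{0\}$ and $a=0$.

In the remaining case the block is not scalar, $\lambda_-(y^k)\to\alpha\in\mathbb R$, $\|\widehat y^k\|\to\infty$, and $\widehat y^k/\|\widehat y^k\|\to\omega$. Put $u:=\frac12(1,-\omega)$. Since $\|\widehat\mu-\widehat y^k\|=\|\widehat y^k\|-\langle\widehat\mu,\omega\rangle+o(1)$, we have

$$
\lambda_+(\mu-y^k)\to2\langle\mu,u\rangle-\alpha,\qquad
\lambda_-(\mu-y^k)\to-\infty,\qquad u_+(\mu-y^k)\to u.
$$

The projections therefore tend to $\max\{2\langle\mu,u\rangle-\alpha,0\}\,u$. As $\|u\|^2=1/2$, this is $\Pi_F(\mu-a)$ with $F=\mathbb R_+u$ and $a=\alpha u$. ∎

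Definition 3.1 involves only the shift $\nu$. The following result shows that a single shift, chosen in the relative interior, controls all the others.

**Theorem 3.4.** *Let $\bar x$ be a KKT point, let $\Lambda:=\Lambda(\bar x)$, and suppose that SQN holds at $(\bar x,\nu)$ for some $\nu\in\operatorname{ri}\Lambda$. Let $x^k\to\bar x$, $t_k>0$, and $\widetilde\mu^k\to\widetilde\mu$. Suppose that*

$$
\mu^k:=\Pi_{\mathbb L}(\widetilde\mu^k-t_kG(x^k))\to\bar\mu,\qquad
\frac{\mu^k-\widetilde\mu^k}{t_k}\to0,\qquad A^T\bar\mu=\nabla f(\bar x).
$$

*Then $\bar\mu=\Pi_\Lambda(\widetilde\mu)$.*

*Proof.* Passing to the limit in (2.1) gives $\bar\mu\in\Lambda$. There is nothing more to prove if $\bar\mu=\widetilde\mu$, so assume otherwise. Then $t_k\to\infty$.

By nonexpansiveness, $\{\Pi_{\mathbb L}(-t_kG(x^k))\}$ is bounded. Apply Lemma 3.3 to $y^k=t_kG(x^k)$ and pass to the subsequence it provides. We obtain

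$$
\bar\mu=\Pi_F(\widetilde\mu-a). \tag{3.2}
$$

For fixed $d\in\mathbb R^n$, continuous differentiability gives $t_kG(x^k+d/t_k)-t_kG(x^k)\to Ad$. Hence

$$
\Pi_{\mathbb L}\big(\nu-t_kG(x^k+d/t_k)\big)\to\Pi_F(\nu-a-Ad). \tag{3.3}
$$

The closed convex set $C:=\{\mu\in F:A^T\mu=A^T\nu\}$ contains $\bar\mu$. Let $\nu^*:=\Pi_C(\nu-a)$, and for $i\in\mathbb N$ let $\nu^i$ minimize

$$
\|\mu-(\nu-a)\|^2+i\,\|A^T(\mu-\nu)\|^2\qquad\text{over }\mu\in F.
$$

Comparison with $\nu^*$ shows that $\{\nu^i\}$ is bounded, and that its accumulation points lie in $C$ and are no farther from $\nu-a$ than $\nu^*$ is. Thus $\nu^i\to\nu^*$. The optimality condition for $\nu^i$ reads

$$
\nu^i=\Pi_F(\nu-a-Ad^i),\qquad d^i:=i\,A^T(\nu^i-\nu).
$$

By (3.3), we can choose $k_i\to\infty$ so that $\xi^i:=x^{k_i}+d^i/t_{k_i}\to\bar x$ and $\Pi_{\mathbb L}(\nu-t_{k_i}G(\xi^i))\to\nu^*$. Since $A^T(\nu^*-\nu)=0$, SQN gives $\nu^*=\nu$. In other words,

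$$
\nu\in F\qquad\text{and}\qquad\langle a,\mu-\nu\rangle\ge0\quad\text{for all }\mu\in C.
$$

A face of $\mathbb L$ that contains a relative interior point of the convex set $\Lambda\subset\mathbb L$ contains all of $\Lambda$. Hence $\Lambda\subset C$. The linear function $\langle a,\cdot\rangle$ attains its minimum over $\Lambda$ at a relative interior point, so it is constant on $\Lambda$. For $\mu\in\Lambda$, (3.2) now gives

$$
\langle\widetilde\mu-\bar\mu,\mu-\bar\mu\rangle=\langle\widetilde\mu-a-\bar\mu,\mu-\bar\mu\rangle\le0.
$$

Therefore $\bar\mu=\Pi_\Lambda(\widetilde\mu)$. ∎

## 4. Error bounds and relations with other constraint qualifications.

### 4.1. Error bounds for tightened systems.

**Definition 4.1.** *A* tightening *at $\bar x\in\Omega$ is a product $T=\prod_jT_j$ that contains $G(\bar x)$, where each $T_j$ is one of $\mathbb L_j$, $\operatorname{bd}\mathbb L_j$, and $\{0\}$. It satisfies the* error bound *if there is $\kappa>0$ such that*

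$$
\operatorname{dist}(x,G^{-1}(T))\le\kappa\operatorname{dist}(G(x),T)\qquad\text{for all }x\text{ near }\bar x.
$$

*It is* adapted *to $\nu\in N(\bar x)$ if $T_j=\mathbb L_j$ when $\nu_j=0$, $T_j=\{0\}$ when $\nu_j\in\operatorname{int}\mathbb L_j$, and $T_j\ne\mathbb L_j$ when $\nu_j\in\operatorname{bd}^+\mathbb L_j$.*

There are at most $3^p$ tightenings, and they need not be convex.

**Theorem 4.2.** *Let $\bar x\in\Omega$ and $\nu\in N(\bar x)$.*

*(a) If every tightening adapted to $\nu$ satisfies the error bound, then SQN holds at $(\bar x,\nu)$.*

*(b) Suppose that no block has both $G_j(\bar x)=0$ and $\nu_j\in\operatorname{bd}^+\mathbb L_j$. Then exactly one tightening is adapted to $\nu$, and it satisfies the error bound if and only if SQN holds at $(\bar x,\nu)$.*

*(c) SQN holds at $(\bar x,\nu')$ for every $\nu'\in N(\bar x)$ if and only if every tightening at $\bar x$ satisfies the error bound.*

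*Proof.* (a) Suppose that (3.1) holds with $\eta\neq0$. Put

$$
\mu^k:=\Pi_{\mathbb L}(\nu-t_kG(x^k)),\qquad v^k:=\frac{\mu^k-\nu}{t_k},\qquad z^k:=G(x^k)+v^k.
$$

By (2.1), $z^k\in\mathbb L$ and $\langle\mu^k,z^k\rangle=0$. Moreover, $z^k\to G(\bar x)$.

Along a subsequence, the set $J:=\{j:\nu_j\ne0\}$ splits into two parts. For $j\in J_1$, we have $\langle\nu_j,z_j^k\rangle\ge\delta\|z_j^k\|$ for all $k$ and some $\delta>0$. For $j\in J_2$, we have $z_j^k\ne0$ and $\langle\nu_j,z_j^k\rangle/\|z_j^k\|\to0$.

If $j\in J_2$, then $\nu_j\in\operatorname{bd}^+\mathbb L_j$, and $z^k_j/\|z^k_j\|$ tends to the only unit vector of $\mathbb L_j$ orthogonal to $\nu_j$. Consequently,

$$
\nu_j^k:=2[\nu_j]_0\,u_-(z_j^k)\to\nu_j,\qquad\langle\nu_j^k,z_j^k\rangle=[\nu_j]_0\,\lambda_-(z_j^k).
$$

Set $\nu^k_j:=\nu_j$ for $j\notin J_2$, and define

$$
r_k:=\frac1{t_k}+\langle\nu^k,z^k\rangle\to0.
$$

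Then $\|z_j^k\|=O(r_k)$ for $j\in J_1$, and $\lambda_-(z_j^k)=O(r_k)$ for $j\in J_2$. After a further extraction, there is $J_3\subset J_2$ such that $\|z_j^k\|/r_k\to\infty$ for $j\in J_3$ and $\|z_j^k\|=O(r_k)$ for $j\in J\setminus J_3$.

Let $T_j:=\operatorname{bd}\mathbb L_j$ for $j\in J_3$, $T_j:=\{0\}$ for $j\in J\setminus J_3$, and $T_j:=\mathbb L_j$ otherwise. Then $\operatorname{dist}(G(x^k),T)=O(r_k)$. In particular, $G(\bar x)\in T$, and $T$ is a tightening adapted to $\nu$. The error bound gives points $y^k$ with $G(y^k)\in T$ and $\|y^k-x^k\|=O(r_k)$.

We claim that $\langle\nu^k,G(y^k)\rangle=o(r_k)$. Only the blocks in $J_3$ contribute. For such a block, let $s:=G_j(y^k)$ and $\omega:=\widehat z_j^k/\|\widehat z_j^k\|$. We have $s_0=\|\widehat s\|$, $\|s-z_j^k\|=O(r_k)$, and $\|\widehat z_j^k\|/r_k\to\infty$. Hence

$$
\langle\nu_j^k,s\rangle=[\nu_j]_0\big(\|\widehat s\|-\langle\widehat s,\omega\rangle\big)=O\big(r_k^2/\|\widehat z_j^k\|\big)=o(r_k),
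$$

which proves the claim.

Since $\langle\mu^k,G(y^k)\rangle\ge0$ and $\langle\mu^k,z^k\rangle=0$, it follows that

$$
\langle\mu^k-\nu^k,G(y^k)-z^k\rangle\ge\langle\nu^k,z^k\rangle-o(r_k).
$$

On the other hand, $G(y^k)-z^k=A(y^k-x^k)-v^k+o(r_k)$. Both $\mu^k-\nu^k$ and $t_kv^k$ tend to $\eta$, and $A^T\eta=0$. The left-hand side above is therefore $-\|\eta\|^2/t_k+o(r_k)$. We conclude that

$$
\frac{\|\eta\|^2}{t_k}+\langle\nu^k,z^k\rangle\le o(r_k),
$$

which contradicts the definition of $r_k$.

(b) and (c). Uniqueness in (b) follows from the requirement $G(\bar x)\in T$. In view of (a), it remains to show that a tightening $T$ without the error bound produces a failure of SQN.

Let $\psi(x):=\operatorname{dist}(G(x),T)$, and take $\xi^k\to\bar x$ with $d_k:=\operatorname{dist}(\xi^k,G^{-1}(T))>k\psi(\xi^k)$. Let $(x^k,z^k)$ minimize

$$
\|G(x)-z\|+\frac{8\psi(\xi^k)}{d_k^2}\|x-\xi^k\|^2\qquad\text{subject to }\|x-\xi^k\|\le d_k/2,\quad z\in T.
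$$

The optimal value is at most $\psi(\xi^k)$, whereas the objective is at least $2\psi(\xi^k)>0$ when $\|x-\xi^k\|=d_k/2$. Thus $x^k$ is interior to the ball. Also, $x^k\to\bar x$, $\psi(x^k)>0$, and $z^k$ is a point of $T$ nearest to $G(x^k)$.

For the unit vector $\eta^k:=(z^k-G(x^k))/\psi(x^k)$, stationarity in $x$ gives $\|DG(x^k)^T\eta^k\|\le8/k$. Along a subsequence, $\eta^k\to\eta\ne0$ with $A^T\eta=0$. We define $\nu^k$ block by block.

- If $T_j=\{0\}$, let $\nu_j^k$ be a fixed point of $\operatorname{int}\mathbb L_j$.
- If $T_j=\mathbb L_j$, then $\eta_j^k\in\mathbb L_j$ is orthogonal to $z_j^k$. Let $\nu_j^k:=0$.
- If $T_j=\operatorname{bd}\mathbb L_j$, $m_j\ge2$, and $z_j^k=0$, then $G_j(x^k)$ has a nonpositive inner product with every point of $\operatorname{bd}\mathbb L_j$. Hence $\eta_j^k\in\mathbb L_j$. Let $\nu_j^k:=0$.
- If $T_j=\operatorname{bd}\mathbb L_j$ and $z_j^k\ne0$, then $\eta_j^k$ is normal to the boundary at $z_j^k$, so it is a real multiple of $u_-(z_j^k)$. Let $\nu_j^k:=\beta_ju_-(z_j^k)$ with a fixed $\beta_j>0$.

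For a small fixed $\vartheta>0$, the vectors $\nu^k$ and $\nu^k+\vartheta\eta^k$ belong to $\mathbb L$ and are orthogonal to $z^k$. With $t_k:=\vartheta/\psi(x^k)\to\infty$, (2.1) gives

$$
\Pi_{\mathbb L}(\nu^k-t_kG(x^k))=\nu^k+\vartheta\eta^k.
$$

Along a subsequence, $\nu^k\to\nu'\in N(\bar x)$. By nonexpansiveness, $\Pi_{\mathbb L}(\nu'-t_kG(x^k))\to\nu'+\vartheta\eta$, so SQN fails at $(\bar x,\nu')$. This proves (c).

In the setting of (b), let $T$ be the adapted tightening. The third case does not occur for large $k$. Choose $\nu_j^k:=\nu_j$ in the first case and $\beta_j:=2[\nu_j]_0$ in the fourth. Then $\nu'=\nu$, which proves (b). ∎

For $\nu=0$, the adapted tightening is $\mathbb L$ itself. By Remark 3.2, part (b) therefore contains the error bound of [23, Theorem 6.16].

### 4.2. Relation with other constraint qualifications.

Suppose that all blocks are scalar and that the constant rank constraint qualification [19] holds. Every tightening, with its equations written as pairs of inequalities, inherits this condition. It is then quasinormal [4] and satisfies the error bound [23, Theorem 5.2]. Hence SQN holds at every shift.

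The next two examples show that SQN at every shift neither implies Robinson's condition nor follows from it.

*Example* 4.3. Let $G_1(x)=(x_1,x_1,x_2)$, $G_2(x)=(0,x_2,0)$, and $\bar x=0$. Quasinormality, and hence Robinson's condition, fails at this point [23, Example 4.10].

For any tightening, $|x_2|\le\sqrt2\operatorname{dist}(G_2(x),T_2)$. On the line $x_2=0$, the first constraint is either $x_1\ge0$ or $x_1=0$, and its violation is comparable to the distance to the solution set. Every tightening thus satisfies the error bound, and SQN holds at every shift.

*Example* 4.4. In $\mathbb R^3$, let $G_1(x)=(x_0,x_1,x_2)$, $G_2(x)=(x_0,x_1,x_2/2)$, and $f(x)=x_0-x_1$. Robinson's condition holds at $\bar x=0$. With $e:=(1,-1,0)$, we have

$$
\Lambda(\bar x)=\{(se,(1-s)e):0\le s\le1\}.
$$

Take $\nu=(e/2,e/2)$, $t_k=k^4$, and

$$
x^k=k^{-1}\big(1,\cos k^{-1},\sin k^{-1}\big)-k^{-4}(1,0,0).
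$$

Then $\lambda_-(t_kG_1(x^k))=-1$ and $\lambda_-(t_kG_2(x^k))\to\infty$. The computation in Lemma 3.3 gives $\Pi_{\mathbb L}(\nu-t_kG(x^k))\to(e,0)$, so SQN fails at $(\bar x,\nu)$.

Nevertheless, the system $G(x)\in F_1\times F_2$ has an error bound for all faces $F_j$ of $\mathbb L_j$. Indeed, the maps $G_j$ are invertible, and the cones $G_1^{-1}(F_1)$ and $G_2^{-1}(F_2)$ are either nested or meet only at the origin. Faces therefore cannot replace the curved boundaries in Theorem 4.2(c).

## 5. Shifted quasinormality for subanalytic constraints.

A function is subanalytic if its graph is. Semialgebraic and real-analytic functions are examples. The restriction of a continuously differentiable subanalytic function to a ball, and that of its derivative, are definable in the o-minimal structure $\mathbb R_{\rm an}$. So is every set described from them by a first-order formula. We use the following facts [12, 13].

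- (D1) A definable set is a finite disjoint union of definable $C^1$ submanifolds. Its dimension is the largest of their dimensions.
- (D2) Definable maps do not increase dimension. If a definable map takes values in a set of dimension $d$ and has fibers of dimension at most $r$, its domain has dimension at most $d+r$. A definable map from a set of dimension at most $n$ into $\mathbb R^n$ has finite fibers outside a set of dimension less than $n$.
- (D3) If a definable function $\omega(s)\ge0$ tends to zero as $s\downarrow0$, then $\omega(s)=O(s^\theta)$ for some $\theta>0$.

For $c\in\mathbb R^n$, let $(\mathrm P_c)$ denote (NSOCP) with objective $f(x)-\langle c,x\rangle$. The constraints are not perturbed, so their degeneracy persists.

**Theorem 5.1.** *Suppose that $G$ is subanalytic, and that either $f$ is subanalytic or $\nabla f$ is locally Lipschitz. Then, for Lebesgue almost every $c$, each KKT point $\bar x$ of $(\mathrm P_c)$ has a multiplier $\nu\in\operatorname{ri}\Lambda(\bar x)$ such that SQN holds at $(\bar x,\nu)$. If $f$ is subanalytic, then for almost every $c$ the KKT points of $(\mathrm P_c)$ are also isolated.*

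*Proof.* A countable union of null sets is null, so we may restrict $x$ to an open ball. Fix disjoint index sets $I_0$ and $I_B$. Let $M$ be the set of points of the ball at which $G_j(x)=0$ for $j\in I_0$, $G_j(x)\in\operatorname{bd}^+\mathbb L_j$ for $j\in I_B$, and $G_j(x)\in\operatorname{int}\mathbb L_j$ for all other $j$. Finitely many such sets cover the feasible points of the ball.

The map

$$
h(x):=\Big((G_j(x))_{j\in I_0},\ (\lambda_-(G_j(x)))_{j\in I_B}\Big)
$$

is $C^1$ near $M$ and vanishes on $M$. For $x\in M$, the convex cone $H(x):=DG(x)^TN(x)$ spans $\operatorname{Im}Dh(x)^T$.

By (D1), split $M$ into finitely many definable $C^1$ manifolds $S$ on each of which $Dh$ has constant rank $r$. Given $\bar x\in S$, choose $r$ components $h_I$ of $h$ whose gradients at $\bar x$ are independent. Near $\bar x$, the set $\mathcal M:=\{h_I=0\}$ is a manifold of dimension $n-r$ that contains $S$. Hence $\dim S\le n-r$. By (D2), the set

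$$
E_S:=\{(x,g):x\in S,\ g\in H(x)\}
$$

has dimension at most $n$.

Call $(x,g)\in E_S$ *exceptional* if $\dim S<n-r$ or $g\notin\operatorname{ri}H(x)$. By (D2), the exceptional pairs form a definable set of dimension less than $n$. Its image under $\Theta(x,g):=\nabla f(x)-g$ is null. This follows from (D2) if $f$ is subanalytic, and from (D1) if $\nabla f$ is locally Lipschitz.

Let $c$ lie outside all these images, and let $\bar x\in S$ be a KKT point of $(\mathrm P_c)$. Then $(\bar x,\nabla f(\bar x)-c)$ belongs to $E_S$ and is not exceptional. Since $\operatorname{ri}H(\bar x)=A^T\operatorname{ri}N(\bar x)$ [21, Theorem 6.6], there is a multiplier $\nu\in\operatorname{ri}N(\bar x)$. It belongs to $\operatorname{ri}\Lambda(\bar x)$ by [21, Corollary 6.5.1].

The only tightening adapted to $\nu$ has $T_j=\{0\}$ on $I_0$, $T_j=\operatorname{bd}\mathbb L_j$ on $I_B$, and $T_j=\mathbb L_j$ elsewhere. Because $\dim S=n-r$, the manifolds $S$ and $\mathcal M$ coincide near $\bar x$, and $S\subset G^{-1}(T)$. As $h_I$ is a submersion, there is $\kappa>0$ such that, for $x$ near $\bar x$,

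$$
\operatorname{dist}(x,G^{-1}(T))\le\operatorname{dist}(x,\mathcal M)\le\kappa\|h_I(x)\|\le\sqrt2\,\kappa\operatorname{dist}(G(x),T).
$$

Theorem 4.2(a) gives SQN at $(\bar x,\nu)$.

Finally, if $f$ is subanalytic, (D2) shows that $\Theta^{-1}(c)\cap E_S$ is finite for almost every $c$. For such $c$, problem $(\mathrm P_c)$ has finitely many KKT points in the ball. ∎

*Example* 5.2. Smoothness of $G$ is not enough. Let $E\subset\mathbb R$ be compact, nowhere dense, and of positive measure, and let $\varphi\ge0$ be a $C^\infty$ function whose zero set is $E$. Consider two scalar blocks and the data

$$
G(x)=(x_0,\ x_0+\varphi(x_1)),\qquad f(x)=x_0+\tfrac12x_1^2.
$$

Robinson's condition holds at every feasible point. For $c_0<1$ and $c_1\in E$, the solution of $(\mathrm P_c)$ is $\bar x=(0,c_1)$, with multiplier set $\{\mu\ge0:\mu_1+\mu_2=1-c_0\}$.

The tightening adapted to a relative interior multiplier is $\{0\}\times\{0\}$. It has no error bound, because $\varphi(s)=O(\operatorname{dist}(s,E)^2)$ and $c_1$ is a limit of points outside $E$. By Theorem 4.2(b), SQN fails at these multipliers for a set of vectors $c$ of positive measure.

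## 6. Algorithmic consequences.

### 6.1. The augmented Lagrangian method.

We study the method of [23, Algorithm 6.1], which uses the function

$$
\mathcal L_\rho(x,\mu):=f(x)+\frac1{2\rho}\|\Pi_{\mathbb L}(\mu-\rho G(x))\|^2.
$$

**Algorithm 6.1.** Choose $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, $\widetilde\mu^1\in\mathbb L$, and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Put $\|v^0\|:=+\infty$. For $k=1,2,\dots$:

- **Step 1.** Find $x^k$ with $\|\nabla_x\mathcal L_{\rho_k}(x^k,\widetilde\mu^k)\|\le\varepsilon_k$.
- **Step 2.** Set $\mu^k:=\Pi_{\mathbb L}(\widetilde\mu^k-\rho_kG(x^k))$ and $v^k:=(\mu^k-\widetilde\mu^k)/\rho_k$.
- **Step 3.** Set $\rho_{k+1}:=\rho_k$ if $\|v^k\|\le\tau\|v^{k-1}\|$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.
- **Step 4.** Choose an estimate $\widetilde\mu^{k+1}\in\mathbb L$, keeping $\{\widetilde\mu^k\}$ bounded.

A *run* is any sequence generated in this way, for any admissible parameters, tolerances, and estimates. Step 1 is the inequality

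$$
\|\nabla f(x^k)-DG(x^k)^T\mu^k\|\le\varepsilon_k. \tag{6.1}
$$

The first lemma is the boundedness theorem of [23], whose proof uses RQN only through the zero shift.

**Lemma 6.1.** *Suppose that SQN holds at $(\bar x,0)$ and that $x^k\to\bar x$ along an infinite index set $K$. Then $\{\mu^k\}_{k\in K}$ is bounded, its accumulation points belong to $\Lambda(\bar x)$, and $v^k\to0$ along $K$.*

*Proof.* Suppose that $\|\mu^k\|\to\infty$ and $\mu^k/\|\mu^k\|\to\eta$ along a subsequence. Then (6.1) gives $A^T\eta=0$. With $t_k:=\rho_k/\|\mu^k\|$, nonexpansiveness gives $\Pi_{\mathbb L}(-t_kG(x^k))\to\eta$. Since $\bar x$ is feasible, this forces $t_k\to\infty$, contrary to SQN. Hence $\{\mu^k\}_{k\in K}$ is bounded.

If $\rho_k\to\infty$, it follows that $v^k\to0$ along $K$. Otherwise $v^k\to0$ by Step 3. The remaining assertion follows from (2.1) and (6.1). ∎

**Lemma 6.2.** *Let $\nu\in\Lambda(\bar x)$, and suppose that SQN fails at $(\bar x,\nu)$. Then there is a run with $\widetilde\mu^k\equiv\nu$ and $x^k\to\bar x$ whose dual sequence does not converge.*

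*Proof.* Take $y^i\to\bar x$ and $t_i\to\infty$ with $\Pi_{\mathbb L}(\nu-t_iG(y^i))\to\nu+\eta$, where $\eta\neq0$ and $A^T\eta=0$. We may assume that none of these projections equals $\nu$. By (2.1), the equation $\Pi_{\mathbb L}(\nu-tG(y))=\nu$ does not depend on $t>0$. It therefore fails at each $y^i$ for every $t>0$.

Fix $\tau$ and $\gamma$. Along a subsequence, there are $\rho_1\in[1,\gamma]$ and strictly increasing integers $l_i\ge0$ such that $\sigma_i:=\rho_1\gamma^{l_i}/t_i\to1$. Then

$$
\Pi_{\mathbb L}(\nu-\rho_1\gamma^{l_i}G(y^i))=\sigma_i\,\Pi_{\mathbb L}(\nu/\sigma_i-t_iG(y^i))\to\nu+\eta.
$$

For $l=0,1,\dots$, set $x^{2l+1}:=\bar x$. If $l=l_i$ for some $i$, set $x^{2l+2}:=y^i$. Otherwise set $x^{2l+2}:=y^i$ with $i\ge l$ so large that $\rho_1\gamma^l\|G(y^i)-G(\bar x)\|\le1/(l+1)$.

With $\widetilde\mu^k\equiv\nu$, we have $v^{2l+1}=0$ and $v^{2l+2}\ne0$. Step 3 then gives $\rho_{2l+1}=\rho_{2l+2}=\rho_1\gamma^l$. Hence $\mu^k\to\nu+\eta$ along the indices $2l_i+2$, and $\mu^k\to\nu$ along the others.

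Since $x^k\to\bar x$ and $A^T\nu=A^T(\nu+\eta)=\nabla f(\bar x)$, the left-hand side of (6.1) tends to zero. Taking it as $\varepsilon_k$ makes the sequence a run. ∎

### 6.2. Convergence of multipliers.

**Theorem 6.3.** *Let $\bar x$ be a KKT point at which RQN holds, or just SQN at $(\bar x,0)$. Let $\Lambda:=\Lambda(\bar x)$ and $\nu\in\operatorname{ri}\Lambda$. The following statements are equivalent.*

*(a) SQN holds at $(\bar x,\nu)$.*

*(b) In every run, $\mu^k-\Pi_\Lambda(\widetilde\mu^k)\to0$ along every infinite index set on which $x^k\to\bar x$.*

*(c) In every run with $\widetilde\mu^k\equiv\nu$ and $x^k\to\bar x$, the dual sequence converges.*

*In particular, (a) does not depend on the choice of $\nu\in\operatorname{ri}\Lambda$.*

*Proof.* Assume (a), and let $x^k\to\bar x$ along $K$. By Lemma 6.1, every infinite subset of $K$ contains a subsequence on which $\mu^k\to\bar\mu\in\Lambda$, $\widetilde\mu^k\to\widetilde\mu$, and $v^k\to0$. Theorem 3.4, with $t_k=\rho_k$, gives $\bar\mu=\Pi_\Lambda(\widetilde\mu)$. This proves (b). Clearly (b) implies (c), and Lemma 6.2 shows that (c) implies (a). ∎

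**Corollary 6.4.** *Assume the hypotheses of Theorem 6.3 and its condition (a), and consider a run with $x^k\to\bar x$.*

*(a) If $\widetilde\mu^k\to\widetilde\mu$, then $\mu^k\to\Pi_\Lambda(\widetilde\mu)$.*

*(b) Let $B:=\mathbb L\cap\{\|\mu\|\le R\}$ and $0\le\beta<1$. If $\widetilde\mu^{k+1}=\beta\,\Pi_B(\mu^k)$ for all $k$, then $\mu^k$ converges to the multiplier of least norm.*

*Proof.* Part (a) is immediate. For (b), let $\nu^\circ:=\Pi_\Lambda(0)$. We have $\beta\,\Pi_B(\nu^\circ)=s\nu^\circ$ for some $s\in[0,1)$, and $\Pi_\Lambda(s\nu^\circ)=\nu^\circ$. Theorem 6.3(b) and nonexpansiveness give $\|\mu^{k+1}-\nu^\circ\|\le\beta\|\mu^k-\nu^\circ\|+o(1)$. Hence $\mu^k\to\nu^\circ$. ∎

The hypothesis in (a) can be enforced by a conditional update, in the spirit of [11]. Start in $B$, and accept $\widetilde\mu^{k+1}=\Pi_B(\mu^k)$ only when $\|\mu^k-\widetilde\mu^k\|$ is at most $\tau$ times its value at the previous accepted update. Otherwise keep the estimate. The increments of $\{\widetilde\mu^k\}$ are then summable.

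We can now identify the weakest constraint qualification for dual convergence.

**Theorem 6.5.** *For $\bar x\in\Omega$, the following statements are equivalent.*

*(a) Every tightening at $\bar x$ satisfies the error bound.*

*(b) For every continuously differentiable objective, every run, and every infinite index set $K$ on which $x^k\to\bar x$, we have $\Lambda(\bar x)\ne\varnothing$ and $\mu^k-\Pi_{\Lambda(\bar x)}(\widetilde\mu^k)\to0$ along $K$.*

*(c) For every linear objective, every run with constant estimates and $x^k\to\bar x$ has a convergent dual sequence.*

*Proof.* Under (a), Theorem 4.2(c) gives SQN at every shift, including zero. Lemma 6.1 and Theorem 6.3 then give (b), and (b) implies (c).

If (a) fails, Theorem 4.2(c) provides $\nu\in N(\bar x)$ at which SQN fails. Lemma 6.2, applied to $f(x)=\langle A^T\nu,x\rangle$, shows that (c) fails. ∎

### 6.3. The projection safeguard.

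The usual choice in Step 4 is

$$
\widetilde\mu^{k+1}:=\Pi_B(\mu^k),\qquad B\subset\mathbb L\text{ nonempty, compact, and convex}. \tag{6.2}
$$

Here the errors in (1.1) could accumulate, so we need a rate. We assume that

$$
\sum_k\varepsilon_k^\theta<\infty\qquad\text{for every }\theta>0. \tag{6.3}
$$

Geometrically decreasing tolerances satisfy (6.3). No relation between $\varepsilon_k$ and $\rho_k$ is imposed.

**Theorem 6.6.** *Let $f$ and $G$ be subanalytic. Let $\bar x$ be an isolated KKT point satisfying RQN, and suppose that SQN holds at $(\bar x,\nu)$ for some $\nu\in\operatorname{ri}\Lambda$, where $\Lambda:=\Lambda(\bar x)$. In every run satisfying (6.2), (6.3), and $x^k\to\bar x$, the whole dual sequence converges. Its limit minimizes $\operatorname{dist}(\cdot,B)$ over $\Lambda$.*

*Proof.* By Lemma 6.1, there is $R$ with $\|\mu^k\|,\|\widetilde\mu^k\|\le R$ for all $k$. Choose $r>0$ so that $\bar x$ is the only KKT point with $\|x-\bar x\|\le r$.

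Let $D$ be the definable set of all $(x,\widetilde\mu,t,\mu)$ such that

$$
\|x-\bar x\|\le r,\qquad\|\mu\|,\|\widetilde\mu\|\le R,\qquad t>0,\qquad\mu=\Pi_{\mathbb L}(\widetilde\mu-tG(x)).
$$

On $D$, define

$$
\chi:=\frac{\|\mu-\widetilde\mu\|}{t}+\|\nabla f(x)-DG(x)^T\mu\|,\qquad
\omega(s):=\sup\{\|\mu-\Pi_\Lambda(\widetilde\mu)\|:\chi\le s\}.
$$

Suppose that $\chi\to0$ along a sequence in $D$. By (2.1), every accumulation point of $(x,\mu)$ is a KKT pair, so $x\to\bar x$. Theorem 3.4, applied to convergent subsequences, gives $\mu-\Pi_\Lambda(\widetilde\mu)\to0$. Hence $\omega(s)\to0$ as $s\downarrow0$. By (D3), there are $C>0$ and $\theta\in(0,1]$ such that, for large $k$,

$$
\delta_k:=\|\mu^k-\Pi_\Lambda(\widetilde\mu^k)\|\le C(\|v^k\|+\varepsilon_k)^\theta. \tag{6.4}
$$

We next show that $\sum_k\|v^k\|^\theta<\infty$. The indices with $\rho_k=\rho_1\gamma^l$ form an interval $K_l$, on which $\|v^k\|\le2R/(\rho_1\gamma^l)$. By Step 3, $\|v^k\|\le\tau\|v^{k-1}\|$ for each $k\in K_l$ other than the last. Therefore

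$$
\sum_{k\in K_l}\|v^k\|^\theta\le\Big(\frac{2R}{\rho_1\gamma^l}\Big)^\theta\Big(1+\frac1{1-\tau^\theta}\Big),
$$

and the right-hand side is summable in $l$. Together with (6.3) and (6.4), this gives $\sum_k\delta_k<\infty$.

The map $Q:=\Pi_B\circ\Pi_\Lambda$ is nonexpansive. Since $B$ is compact, every orbit of $Q$ converges, and the fixed points of $Q$ are the points of $B$ nearest to $\Lambda$ [10]. From $\|\widetilde\mu^{k+1}-Q(\widetilde\mu^k)\|\le\delta_k$ we obtain

$$
\|\widetilde\mu^{k+l}-Q^l(\widetilde\mu^k)\|\le\sum_{i\ge k}\delta_i\qquad\text{for all }k,l.
$$

Letting $l\to\infty$ and then $k\to\infty$ shows that $\{\widetilde\mu^k\}$ is a Cauchy sequence. Its limit $\widetilde\mu$ is a fixed point of $Q$. By (6.4), $\mu^k\to\Pi_\Lambda(\widetilde\mu)$, and this multiplier is nearest to $B$. ∎

For almost every objective, RQN is thus the only condition needed at the limit point.

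**Corollary 6.7.** *Let $f$ and $G$ be subanalytic. For Lebesgue almost every $c\in\mathbb R^n$, the following holds for every run of Algorithm 6.1 on $(\mathrm P_c)$ and every feasible point $\bar x$ satisfying RQN.*

*(a) If $x^k\to\bar x$ along $K$, then $\bar x$ is a KKT point and $\mu^k-\Pi_{\Lambda(\bar x)}(\widetilde\mu^k)\to0$ along $K$.*

*(b) If $x^k\to\bar x$ and (6.2) and (6.3) hold, then $\{\mu^k\}$ converges to a multiplier nearest to $B$.*

*Part (a) remains valid if $f$, instead of being subanalytic, has a locally Lipschitz gradient.*

*Proof.* Lemma 6.1 shows that $\bar x$ is a KKT point. Combine Theorem 5.1 with Theorems 6.3 and 6.6. ∎

The last example shows that the exceptional set can be nonempty. As in the examples of [5], no multiplier makes the Hessian of the Lagrangian positive semidefinite on the critical directions.

*Example* 6.8. Consider one cone block and the data

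$$
f(x)=x_0-\tfrac12(x_1^2+x_2^2),\qquad G(x)=(x_0,\ x_1^2-x_2^2,\ 2x_1x_2).
$$

Feasibility means $x_0\ge x_1^2+x_2^2$. The origin is the unique global minimizer and the only KKT point, and it satisfies Robinson's condition.

Use (6.2) with $B=\mathbb L\cap\{\|\mu\|\le2\}$ and $\widetilde\mu^1=(1,\frac12,0)$. Take $x^k=(0,\rho_k^{-1/2},0)$ for odd $k$, and $x^k=(0,0,\rho_k^{-1/2})$ for even $k$. Substitution gives

$$
\mu^k=\big(1,\tfrac12(-1)^k,0\big),\qquad\nabla f(x^k)-DG(x^k)^T\mu^k=0,\qquad\|v^k\|=1/\rho_k.
$$

By Step 3, the last identity forces $\rho_k\to\infty$, so $x^k\to0$. This is a run with $\varepsilon_k\equiv0$ whose dual sequence has period two. Every hypothesis of Theorem 6.6 holds except SQN.

## 7. Conclusions.

Shifted quasinormality links dual boundedness with dual convergence. At the zero shift, it gives the error bound and the bounded multipliers of [23]. Given this, the same condition at a relative interior multiplier is necessary and sufficient for the computed multipliers to follow the projections of the estimates in every run. Requiring this for all objectives amounts to finitely many error bounds. For subanalytic data, RQN alone suffices for almost every linear perturbation of the objective.

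Two limitations remain. For the undamped safeguard (6.2), we have proved convergence of the whole dual sequence only for subanalytic data, isolated KKT points, and tolerances satisfying (6.3), and we do not claim that SQN is necessary for that particular rule. Also, when a block lies at the vertex and carries a nonzero boundary multiplier, Theorem 4.2(a) gives only a sufficient condition for SQN at that shift. An exact description by error bounds in this case is left open.
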